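# On Optimality of Principal Component Regression with Noisy and Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Shah, Shen and Song showed that principal component regression (PCR) predicts well when the covariates are noisy and each is observed with probability $\rho$. Their training bound needs a spectral gap and scales as $\rho^{-4}$, and their test bound decays as $n^{-1/2}$. Later work in this model obtained a fast test rate for a correctly specified rank, and left the optimal dependence on $\rho$ open.

We prove an oracle inequality for PCR that holds for every spectrum and every number of retained components. After clipping, it gives the fast test rate. We then determine the worst-case test error up to absolute constants. Consider $n$ labels and an $N\times p$ covariate matrix of rank $r$ whose nonzero singular values are at least $\tau$. Under sub-Gaussian noise and mild sampling and leverage conditions, the error of clipped PCR and the minimax error are, respectively,
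$$\min\Big\{1,\ \frac rn+\frac N{\rho\tau^2}+\frac{p^2}{\rho^2\tau^4}\Big\}\qquad\text{and}\qquad \min\Big\{1,\ \frac rn+\frac N{\rho\tau^2}+\frac{Np}{\rho^2\tau^4}\Big\}.$$
A one-step correction of the diagonal of the Gram matrix attains the minimax rate, with no dependence on the condition number. We also obtain a guarantee for robust synthetic control that needs no spectral assumption.

## 1 Introduction

In error-in-variables regression, the covariates are seen only through a noisy and incomplete copy. Panel data, privatized data and discretized data all have this form. PCR is attractive here because it needs no knowledge of the noise distribution.

Agarwal, Shah, Shen and Song [1] gave finite-sample guarantees for PCR in this setting. They asked what happens when too many components are retained, and whether the test error can decay as $1/n$. Agarwal, Shah and Shen [2] obtained the rate $1/n$ for exactly low-rank covariates of known rank, and asked for the optimal dependence on $\rho$ and on the dimensions. We answer these questions for the prediction problem of [1].

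### 1.1 Problem Statement

**Error-in-variables.** Let $A\in\mathbb R^{N\times p}$ be deterministic, with $N,p\ge2$. We observe
$$Z_{ij}=\pi_{ij}(A_{ij}+\eta_{ij})$$
and the mask $(\pi_{ij})$, whose entries are independent Bernoulli$(\rho)$ variables. Write $H=[\eta_{ij}]$.

**Responses.** For $i$ in a set $\Omega\subset[N]$ of size $1\le n<N$, we observe
$$Y_i=f_i+\phi_i+\epsilon_i .$$
The target $f$ and the mismatch $\phi$ are deterministic. The model of [1] is the case $f=A\beta^*$. Our general bounds allow any $f\in\mathbb R^N$. The mask, $H$, $\epsilon$ and $\Omega$ are mutually independent.

**Goal.** As in [1], the learner sees all $N$ noisy covariate vectors. The training and test errors are
$$\mathrm{MSE}_\Omega(\widehat Y)=\frac1n\,\mathbb E\sum_{i\in\Omega}(\widehat Y_i-f_i)^2,\qquad \mathrm{MSE}(\widehat Y)=\frac1N\,\mathbb E\|\widehat Y-f\|^2 .$$
When $\Omega$ is random, the expectation includes it.

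### 1.2 Contributions

**PCR needs no spectral gap.** Theorem 3.1 bounds the training error for any spectrum and any number $k$ of components. In the balanced rank-$r$ case with $n\asymp N$, the cost of covariate corruption in [1] is
$$\|\beta^*\|_1^2\,\frac{r\log^5(np)}{\rho^4(n\wedge p)} .$$
For every $k\ge r$, we replace it by
$$\frac{\|A\beta^*\|^2}{N}\Big(\frac r{\rho p}+\frac{r^2}{\rho^2N^2}\Big).$$
Under the weakest assumptions, the last term carries logarithmic factors.

**Fast test rates.** For clipped PCR, Theorem 3.2 replaces the generalization penalty $k^{5/2}/\sqrt n$ of [1] by $k/n$. Theorem 3.3 treats a fixed labeled set without clipping.

**Exact rates.** Theorem 3.5 gives matching upper and lower bounds, both for PCR and for the best possible estimator. The two rates can be far apart. The variant of PCR in Section 2.1 closes the gap.

**Synthetic controls.** Theorem 4.1 covers Hölder latent variable models of every smoothness, for exchangeable units.

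### 1.3 Organization of Paper

Section 2 defines the estimators. Section 3 states the main results, and Section 4 applies them to synthetic controls. Appendix A compares with earlier work. Appendix B lists the known theorems we use, and Appendices C–H contain the proofs.

## 2 Principal Component Regression

**Algorithm.** Fix $1\le k<N$. Let $\widehat V_k$ contain the top $k\wedge p$ right singular vectors of $Z$, with ties broken as a function of $Z^TZ$. Let $\mathcal U_k\subset\mathbb R^N$ be the column space of $Z\widehat V_k$. PCR returns
$$\widehat Y^{\mathrm{PCR},k}\in\arg\min_{x\in\mathcal U_k}\sum_{i\in\Omega}(Y_i-x_i)^2,\tag{1}$$
using the minimum-norm coefficient vector if the minimizer is not unique. Rescaling $Z$ has no effect, so this is the estimator of [1]. We write $[x]_b$ for the vector $x$ with each entry clipped to $[-b,b]$.

**Intuition.** The space $\mathcal U_k$ is a leading eigenspace of $ZZ^T$. Up to scale, the off-diagonal entries of $ZZ^T$ are unbiased for those of $AA^T$. The diagonal entries are inflated by the noise. If the inflation differs between rows, it rotates the eigenspace.

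### 2.1 Diagonal-Corrected PCR

The following estimator, which we call DPCR, predicts each diagonal entry from the off-diagonal ones. Let $\widehat G=ZZ^T$.

1. Split $[N]$ into $S$ and $T$ by independent fair coins. Put $S_i=S\setminus\{i\}$ and $T_i=T\setminus\{i\}$.
2. For each $i$, solve the convex problem
$$\widehat a_i\in\arg\min_{\|a\|\le6}\big\|\widehat G_{T_i,i}-\widehat G_{T_i,S_i}\,a\big\| .$$
3. Form $M$ from $\widehat G$ by replacing each $\widehat G_{ii}$ with $\widehat G_{i,S_i}\widehat a_i$.
4. Define $\widehat Y^{\mathrm{DPCR},k}$ by (1), with $\mathcal U_k$ the span of eigenvectors for the $k$ largest eigenvalues of $M$.

The only input besides the data is $k$.

## 3 Main Results

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. A superscript set, as in $A^\Omega$, selects rows. Unless stated otherwise, $C,c>0$ are absolute constants, and $\asymp$ hides only such constants. Let $\tau_1\ge\dots\ge\tau_N\ge0$ be the singular values of $A$, padded with zeros. Let $u_1,\dots,u_N$ be a corresponding orthonormal basis of left singular vectors. Put $L=\log(Np)$.

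### 3.1 Key Modeling Assumptions

The first three properties are assumed throughout. They are implied by the assumptions of [1].

**Property 3.1.** $\|A\|_\infty\le1$.

**Property 3.2.** The $\epsilon_i$ are independent and centered, with variance at most $\sigma^2$.

**Property 3.3.** The rows $\eta_i$ of $H$ are independent and centered. For some $\alpha\ge1$ and $K>0$, every unit vector $v$ satisfies $\mathbb E\exp(|\langle\eta_i,v\rangle|^\alpha/K^\alpha)\le2$.

The rows may have different laws and dependent coordinates. We measure the combined effect of noise and missingness by
$$\nu=\frac{1+2K^2}{\rho}.$$
The next property is used only where stated.

**Property 3.4.** $\alpha=2$, $N\ge L^4$ and $\rho\sqrt{Np}\ge L^6$.

### 3.2 Training Prediction Error

#### 3.2.1 General Results

For $\gamma\in(0,1]$, let $t_i=\gamma\tau_i$ if $\tau_{k+1}\le(1-\gamma)\tau_i$, and $t_i=0$ otherwise. Define
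$$\mathcal B_k(\Lambda)=\inf_{0<\gamma\le1}\ \frac1N\sum_{i=1}^N\langle f,u_i\rangle^2\,\min\Big\{1,\ \frac{\nu N}{t_i^2}+\frac{\Lambda^2}{t_i^4}\Big\},\tag{2}$$
where the minimum is $1$ if $t_i=0$. Set
$$\Lambda_{\mathrm{PCR}}=\begin{cases}\nu p&\text{if Property 3.4 holds,}\\ \nu pL^4&\text{otherwise.}\end{cases}$$

**Theorem 3.1 (Training error).** For every $\rho\in(0,1]$, every $k$ and every $\Omega$,
$$\mathrm{MSE}_\Omega(\widehat Y^{\mathrm{PCR},k})\le\frac{\sigma^2k}n+C\,\frac Nn\,\mathcal B_k(\Lambda_{\mathrm{PCR}})+\frac{\|\phi\|^2}n .$$

The proof is in Appendices C–E.

*Interpretation.* Each component of the target is charged according to the strength of its own singular direction. The dimension $p$ enters only through the second-order term $\Lambda^2/t_i^4$.

#### 3.2.2 Low-Rank Covariates

**Corollary 3.1.** If $f=A\beta^*$ and $k\ge r=\operatorname{rank}(A)$, then
$$\mathcal B_k(\Lambda)\le\frac{\|f\|^2}N\min\Big\{1,\ \frac{\nu N}{\tau_r^2}+\frac{\Lambda^2}{\tau_r^4}\Big\}.$$
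If also $\tau_r^2\ge cNp/r$, then
$$\mathcal B_k(\Lambda_{\mathrm{PCR}})\le C\,\frac{\|f\|^2}N\min\Big\{1,\ \frac{\nu r}p+\Big(\frac{\nu rL^4}N\Big)^2\Big\}.\tag{3}$$
The factor $L^4$ is absent under Property 3.4.

*Proof.* Take $\gamma=1$ in (2). ∎

*Interpretation.* We have $\|f\|^2/N\le\|\beta^*\|_1^2$ and $\min\{1,x^2\}\le x$. So (3) improves [1, Corollary 3.1] under the hypotheses of that result. Each superfluous component adds only $\sigma^2/n$ to the training bound.

#### 3.2.3 Beyond Low-Rank Covariates

**Corollary 3.2.** For every $A$, every $f$ and every $\lambda\ge\tau_{k+1}^2+\nu N+\Lambda$,
$$\mathcal B_k(\Lambda)\le\frac{5\lambda}Nf^T(AA^T+\lambda I)^{-1}f=\frac5N\min_\beta\big\{\|f-A\beta\|^2+\lambda\|\beta\|^2\big\}.\tag{4}$$
If $\tau_k>\tau_{k+1}$, then also
$$\mathcal B_k(\Lambda)\le\frac1N\sum_{i>k}\langle f,u_i\rangle^2+\frac{\|f\|^2}N\cdot\frac{\nu N+\Lambda}{(\tau_k-\tau_{k+1})^2}.\tag{5}$$

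*Proof.* The weight in (2) is at most $\min\{1,(\nu N+\Lambda)/t_i^2\}$. For $\gamma=1/2$, this is at most $\min\{1,4\lambda/\tau_i^2\}\le5\lambda/(\lambda+\tau_i^2)$, which gives (4). For (5), take $\gamma=1-\tau_{k+1}/\tau_k$. ∎

*Interpretation.* Bound (4) needs no gap. Bound (5) sharpens [1, Corollary 3.2]. Indeed, if $f=A\beta^*$ and $A^k$ is the rank-$k$ truncation of $A$, the sum in (5) equals $\|(A-A^k)\beta^*\|^2$. This is at most $\|\beta^*\|_1^2$ times the largest squared column norm of $A-A^k$.

**Example: geometric decay.** As in [1, Proposition 3.2], suppose $\tau_i=\tau_1\theta^{i-1}$ and the right singular vectors have entries $O(p^{-1/2})$. Then $\langle A\beta^*,u_i\rangle^2\le C\tau_i^2\|\beta^*\|_1^2/p$. With $k=\lceil L/\log(1/\theta)\rceil$, bound (4) is at most $C_\theta\|\beta^*\|_1^2\nu L^5/(N\wedge p)$. The rate in [1] is $\rho^{-4}(n\wedge p)^{-1/2}$, up to logarithms.

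### 3.3 Test Prediction Error

**Theorem 3.2 (Random labeled set).** Suppose $\|f\|_\infty\le b$ and $\Omega$ is uniform among subsets of size $n$. For every $k$,
$$\mathrm{MSE}\big([\widehat Y^{\mathrm{PCR},k}]_b\big)\le\frac{8(\sigma^2+b^2)k}n+C\,\mathcal B_k(\Lambda_{\mathrm{PCR}})+\frac{8\|\phi\|^2}N .$$
The same bound holds for the mean squared error over the unlabeled rows alone.

*Interpretation.* No gap, incoherence or subspace inclusion condition is needed. Clipping, which is also used in [2], cannot simply be dropped. To see this, take $\rho=1$, $H=0$, $f=\phi=0$ and $A=x\mathbf 1^T$, where $x$ has $n$ entries equal to $\delta$ and the rest equal to $1$. With probability $\binom Nn^{-1}$, the set $\Omega$ consists of the small entries. Each unlabeled prediction then has variance $\sigma^2/(n\delta^2)$, which is unbounded as $\delta\to0$.

When the labeled rows cover the design, neither clipping nor a random $\Omega$ is needed.

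**Theorem 3.3 (Fixed labeled set).** Suppose that, for some $\kappa\in(0,1]$, we have $\|A^\Omega v\|^2\ge\kappa\|Av\|^2$ for all $v$, and $\kappa\tau_k^2\ge C(\nu N+\Lambda_{\mathrm{PCR}})$. Then there is an event $\mathcal E$ of probability at least $1-C/(Np)$ such that
$$\frac1N\,\mathbb E\big[\|\widehat Y^{\mathrm{PCR},k}-f\|^2\,\mathbb 1_{\mathcal E}\big]\le\frac C\kappa\Big(\frac{\sigma^2k+\|\phi\|^2}N+\mathcal B_k(\Lambda_{\mathrm{PCR}})\Big).$$

Both theorems are proved in Appendix E.

### 3.4 Optimal Rates

Define
$$\lambda_A=\inf\Big\{\lambda>0:\ \max_i\big[AA^T(AA^T+\lambda I)^{-1}\big]_{ii}\le\frac1{36L}\Big\}.$$
Property 3.1 gives $\lambda_A\le36pL$. The leverage scores of $A$ are the diagonal entries of the projector onto its column space. If they are all at most $1/(36L)$, then $\lambda_A=0$. In the balanced case they are at most $p/\tau_r^2=O(r/N)$, so this condition holds automatically when $r\le cN/L$.

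**Theorem 3.4 (DPCR).** Under Property 3.4, Theorems 3.1 and 3.2 hold for DPCR with $\Lambda_{\mathrm{PCR}}$ replaced by $\nu\sqrt{Np}+\lambda_A$.

The proof is in Appendix F.

Let $\mathcal C(r,\tau)$ be the class of models with the following features:

- Properties 3.1–3.3 hold with $\sigma=1$, $\alpha=2$ and $K=2$.
- $A$ has rank $r$, $\tau_r\ge\tau$, and all leverage scores are at most $1/(36L)$.
- $\phi=0$ and $f=A\beta^*$, with $\|f\|_\infty\le1$.

**Theorem 3.5 (Exact rates).** Let Property 3.4 hold, and let $\Omega$ be uniform of size $n\le N/2$. Suppose $1\le r\le c\min\{p,N/L\}$ and $0<\tau^2\le cNp/r$, for a small absolute constant $c$. Then
$$\inf_{\widehat Y}\ \sup_{\mathcal C(r,\tau)}\mathrm{MSE}(\widehat Y)\asymp\min\Big\{1,\ \frac rn+\frac N{\rho\tau^2}+\frac{Np}{\rho^2\tau^4}\Big\},\tag{6}$$
$$\min_{k\le N/4}\ \sup_{\mathcal C(r,\tau)}\mathrm{MSE}\big([\widehat Y^{\mathrm{PCR},k}]_1\big)\asymp\min\Big\{1,\ \frac rn+\frac N{\rho\tau^2}+\frac{p^2}{\rho^2\tau^4}\Big\}.\tag{7}$$
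The infimum in (6) is over all estimators. With $k=r$, clipped DPCR attains the rate in (6) and clipped PCR attains the rate in (7). The lower bound in (7) also holds for every data-dependent choice of $k\le N/4$.

The proof is in Appendix G. Since $r\tau_r^2\le Np$, the range of $\tau$ is the full range up to a constant.

### 3.5 Discussion

**Balanced spectra.** For $\tau^2\asymp Np/r$, the two rates, capped at $1$, are
$$\text{minimax: }\ \frac rn+\frac r{\rho p}+\frac{r^2}{\rho^2Np},\qquad\quad\text{PCR: }\ \frac rn+\frac r{\rho p}+\frac{r^2}{\rho^2N^2}.$$
Thus PCR is minimax optimal if $p=O(N)$ or $\rho^2\ge r/N$.

**Where PCR fails.** Take $r=1$, $n=N/2$, $p=N^2$ and $\rho=1/N$. The worst-case error of PCR is of constant order for every $k\le N/4$. The error of DPCR is $O(1/N)$, the rate one would get by observing $A$ itself.

## 4 PCR and Synthetic Controls

### 4.1 Synthetic Controls Setup

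Rows now index time. Unit $0$ is treated after time $n$, and units $1,\dots,p$ are donors. The mean outcomes under control are
$$A'_{ij}=g(\theta_i,\omega_j),\qquad i\in[N],\quad 0\le j\le p .$$
Column $0$ is $f$, and the other columns form $A$. Here $\Omega=[n]$ and $\phi=0$. By [1, Section 4], robust synthetic control coincides with PCR. Let $\mathrm{MSE}_{\mathrm{post}}$ be the mean squared error over $i>n$, averaged also over the latent factors.

**Property 4.1.** We have $|g|\le1$, and each $g(\cdot,\omega)$ lies in the Hölder class $\mathcal H(\zeta,\mathcal L)$ on $[0,1)^d$ of [1, Definition 3.1]. Each of the sequences $(\theta_i)$, $(\eta_i)$ and $(\epsilon_i)$ is i.i.d., and $(\omega_0,\dots,\omega_p)$ is exchangeable. These four sequences and the mask are independent.

Exchangeability holds, for example, when the treated unit is drawn uniformly from $p+1$ fixed units.

### 4.2 Finite-sample Analysis

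**Theorem 4.1.** Let Property 4.1 hold and take $k=\lceil n^{d/(2\zeta+d)}\rceil$. For every $\zeta>0$,
$$\mathrm{MSE}_{\mathrm{post}}\big([\widehat Y^{\mathrm{PCR},k}]_1\big)\le C(\zeta,d,\mathcal L)\Big(\frac1n+\frac\nu p+\frac{\nu L^4}N\Big)^{2\zeta/(2\zeta+d)}.$$
The factor $L^4$ is absent under Property 3.4.

The proof is in Appendix H.

*Interpretation.* The bound in [1, Theorem 4.1] has the smaller exponent $1-d/(2\zeta)$ and an additional term $k^{5/2}/\sqrt n$. It assumes $\zeta>d$, a balanced spectrum and a span condition on the target. Theorem 4.1 drops these three conditions. It instead assumes exchangeable units and identically distributed noise, so the two sets of hypotheses are not nested.

## 5 Conclusion

PCR needs neither a spectral gap nor the correct rank to predict at a fast rate. Its worst-case error differs from the minimax error in one term, which comes from the diagonal of the Gram matrix and can be removed in one step. The matching bounds use Property 3.4 and a leverage condition. We do not know whether (6) holds without them.

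## Appendix A. Related Works

**Error-in-variables PCR.** The closest successor of [1] is [2], which de-noises the training and test covariates separately. It assumes known ranks and inclusion of the test row space in the training row space. For balanced spectra and comparable sample sizes, its Corollary 4.2 gives a test error of order
$$\frac{r^3\|\beta^*\|_1^2L}{\rho^4}\cdot\frac{n\vee p}{(n\wedge p)^2}.$$
Theorem 3.3 is our fixed-design counterpart, for the transductive estimator. The lower bound in [2] concerns parameter estimation at $\rho=1$. Adaptive designs [3] and semirandom masks [5] lie outside our model.

**Factor regression.** Bing et al. [6] treat arbitrary $k$, with complete observations and sub-Gaussian random factors. In our notation, their bias term is of order $(N+p)/\tau^2$, while ours is $N/\tau^2+p^2/\tau^4$. The latter expression appears asymptotically for factor estimation with fixed, known rank in [4]. Overestimated factor models with a fixed working order are studied in [15].

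For classification with complete data, Bing and Wegkamp [7] prove a lower bound with the three terms of (6) at $\rho=1$. They work in a regime where the third term is dominated by the second, and they match the bound up to logarithms. Theorem 3.5 includes missing data and the regime where the third term dominates.

Zhao [21] proves a different failure of PCR, caused by a scalar inflation of the Gram matrix for clean covariates. A scalar inflation does not change $\mathcal U_k$. The failure in (7) comes from unequal inflation.

**Subspace estimation.** The two noise terms in (6) are familiar from singular subspace estimation [9, 10]. The diagonal bias is also known. It has been treated by deleting the diagonal [9] or imputing it iteratively [20], and Zhou and Chen [22] remove the dependence on the condition number by deflation. These works estimate the subspace of a low-rank matrix. Lemma F.1 applies to any rank and spectrum and needs one step. Recovering a diagonal entry from two disjoint off-diagonal blocks is a classical idea in factor analysis [14]. Our estimator replaces the block inverse used there by a norm-constrained regression.

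**Other borrowed ideas.** The leave-one-out argument in Lemma E.1 adapts the analysis of truncated least squares in [16], which builds on [12]. The exponent in Theorem 4.1 is the one found for spectral graphon estimation in [18].

## Appendix B. Useful Theorems Known from Literature

**(B1) Matrix Chernoff and Rademacher bounds [17].** Let $Y_l$ be independent positive semidefinite $d\times d$ matrices with $\|Y_l\|\le R$ and $\|\sum\mathbb EY_l\|\le\mu$. For $t\ge e\mu$,
$$\mathbb P\Big(\Big\|\sum Y_l\Big\|\ge t\Big)\le d\,(e\mu/t)^{t/R}.$$
For fixed symmetric $d\times d$ matrices $B_l$ and independent uniform signs $\varepsilon_l$,
$$\mathbb P\Big(\Big\|\sum\varepsilon_lB_l\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2\|\sum B_l^2\|}\Big).$$

**(B2) Quadratic forms [13].** Let $\xi$ be a centered vector with sub-Gaussian norm at most $K$, and let $D$ be a fixed matrix. With probability at least $1-e^{-t}$, we have $\|D\xi\|^2\le CK^2(\|D\|_F^2+t\|D\|^2)$.

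**(B3) Sharp matrix concentration [8].** Let $Y$ be a sum of independent centered $d_1\times d_2$ matrices, each of norm at most $R$. Let $s^2=\|\mathbb EYY^T\|\vee\|\mathbb EY^TY\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. For $t\ge1\vee\log(d_1+d_2)$, with probability at least $1-2(d_1+d_2)e^{-t}$,
$$\|Y\|\le C(s+vt^{3/2}+Rt^2).$$
This is the theorem "Sharp matrix concentration" in [8, Section 2.3.2], applied to the self-adjoint dilation of $Y$. We have simplified it using Young's inequality and the bounds $\|X_{\mathrm{free}}\|\le2\sigma(X)$ and $\sigma_*(X)\le v(X)$ recorded there.

**(B4) Decoupling [11].** Let $(\xi_i)$ be independent, let $(\xi_i')$ be an independent copy, and let the functions $F_{ij}$ take values in a normed space. Then
$$\mathbb P\Big(\Big\|\sum_{i\ne j}F_{ij}(\xi_i,\xi_j)\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}F_{ij}(\xi_i,\xi_j')\Big\|\ge t\Big).$$

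**(B5) Davis–Kahan [19].** Suppose the top two eigenvalues of a symmetric matrix differ by $\Delta>0$. A symmetric perturbation $E$ moves its top unit eigenvector by at most $2^{3/2}\|E\|/\Delta$, for a suitable choice of sign.

**(B6) Hölder approximation ([18]; [1, Proposition 3.3]).** Under Property 4.1, for each $\delta\in(0,1]$, the matrix $A'$ is entrywise within $\mathcal L\delta^\zeta$ of a matrix of rank at most $C(\zeta,d)\delta^{-d}$.

## Appendix C. Spectral Norm Bounds for the Noise

Both estimators are invariant under rescaling of $Z$. From now on we use $\widetilde Z=Z/\rho$ and $\widehat G=\widetilde Z\widetilde Z^T$. Let the columns of $V$ be an orthonormal basis of the row space of $A$, so that $V$ has at most $N$ columns. Put
$$W=\widetilde Z-A,\qquad \Xi=WV,\qquad X=\widetilde ZV=AV+\Xi .$$
Since $A(I-VV^T)=0$,
$$\widehat G-XX^T=W(I-VV^T)W^T=WW^T-\Xi\Xi^T.\tag{8}$$
We write $\operatorname{off}(\cdot)$ for a matrix with its diagonal set to zero. This operation at most doubles the norm. "With high probability" means with probability at least $1-C/(Np)$.

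Let $Z^\circ=A+H$. The rows $W_i$ are independent and centered. Since $x^2\le\exp(x^\alpha)$ for $x\ge0$, we have $\operatorname{Cov}(\eta_i)\preceq2K^2I$. Therefore
$$\operatorname{Cov}(W_i)=\operatorname{Cov}(\eta_i)+\frac{1-\rho}\rho\operatorname{diag}_j\big(\mathbb E(Z^\circ_{ij})^2\big)\preceq\nu I.\tag{9}$$

**Lemma C.1.** If $\rho p\ge1$, then $\|W\|^2\le C\nu(N+pL^4)$ with high probability.

*Proof.* By union bounds, with high probability $\|Z^\circ\|_\infty^2\le C\rho\nu L^2$, and every row has at most $C(\rho p+L)\le C\rho pL$ observed entries. On this event,
$$\|W_i\|^2\le2p+2\rho^{-2}\|Z_i\|^2\le R:=C\nu pL^3\qquad\text{for all }i.$$
Apply (B1) to the matrices $W_i^TW_i\,\mathbb 1\{\|W_i\|^2\le R\}$, with $\mu=\nu N$ and $t=C(\nu N+RL)$. ∎

**Lemma C.2.** Let $\alpha=2$. Let $D\in\mathbb R^{p\times d}$ be fixed, with rows $D_j$ and $d\le N\vee p$. With high probability,
$$\|WD\|\le C\sqrt\nu\,\big(\sqrt{N+d}+L^2\big)\|D\|+C\sqrt{\nu/\rho}\;L^{5/2}\max_j\|D_j\|.$$

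*Proof.* Write $W=H+F$, where $F_{ij}=(\pi_{ij}/\rho-1)Z^\circ_{ij}$. For unit vectors $x,y$, the variable $x^THDy$ has sub-Gaussian norm at most $CK\|D\|$. A union bound over $1/4$-nets gives $\|HD\|\le CK\|D\|\sqrt{N+d+L}$ with high probability.

By (B2) and union bounds, with high probability
$$\|Z^\circ\|_\infty^2\le C\rho\nu L,\qquad \max_j\sum_i(Z^\circ_{ij})^2\le C\rho\nu(N+L),$$
$$\max_i\sum_j(Z^\circ_{ij})^2\|D_j\|^2\le C\rho\nu(d+L)\|D\|^2 .$$
The last bound uses the matrix $\operatorname{diag}(\|D_j\|)$. Its operator norm is at most $\|D\|$, and its squared Frobenius norm is at most $d\|D\|^2$.

Condition on such an $H$. The summands of $FD=\sum_{i,j}F_{ij}e_iD_j$ are independent and centered, and $v_{ij}:=\operatorname{Var}(F_{ij})\le(Z^\circ_{ij})^2/\rho$. The two second-moment matrices of $FD$ are
$$\operatorname{diag}_i\Big(\sum_jv_{ij}\|D_j\|^2\Big)\qquad\text{and}\qquad D^T\operatorname{diag}_j\Big(\sum_iv_{ij}\Big)D .$$
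The covariance of its entries is block diagonal, with blocks $D^T\operatorname{diag}_j(v_{ij})D$. So the parameters in (B3) satisfy
$$s^2\le C\nu(N+d+L)\|D\|^2,\qquad v^2\le C\nu L\|D\|^2,\qquad R\le C\sqrt{\nu L/\rho}\,\max_j\|D_j\|.$$
Taking $t=4L$ completes the proof. ∎

**Lemma C.3.** Under Property 3.4, with high probability,
$$\|W\|^2\le C\nu(N+p),\qquad \|\Xi\|^2+\|\operatorname{off}(WW^T)\|\le C\nu\big(N+\sqrt{Np}\big).$$

*Proof.* Recall that $L^4\le N$ and $L^6/\rho\le\sqrt{Np}$. The bounds on $W$ and $\Xi$ follow from Lemma C.2 with $D=I$ and $D=V$.

By (B4), it remains to bound $\|WW'^T\|$ for an independent copy $W'$ of $W$. With high probability, each column of the copy has at most $C(\rho N+L)$ observed entries, each with square at most $C\rho\nu L$. Hence every column of $W'$ has squared norm at most $C\nu L(N+L/\rho)$. Also $\|W'\|^2\le C\nu(N+p)$. Conditionally on $W'$, Lemma C.2 with $D=W'^T$ gives
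$$\|WW'^T\|\le C\nu\Big(\sqrt{N(N+p)}+\sqrt{NL^6/\rho}+L^{7/2}/\rho\Big)\le C\nu\big(N+\sqrt{Np}\big).\qquad∎$$

## Appendix D. Approximation by the Leading Eigenspace

The next lemma uses operator norms only to locate the spectrum and to bound the second-order term. The first-order terms are bounded in mean square along deterministic vectors.

**Lemma D.1.** Let $M$ be a random symmetric $N\times N$ matrix. Let $\mathcal U$ be an invariant subspace of $M$ such that the eigenvalues of $M$ on $\mathcal U^\perp$ are at most its $(k+1)$-st largest eigenvalue. Suppose that, for a deterministic $\lambda>0$, the event
$$\mathcal E=\{\|\Xi\|^2\le\lambda,\ \ \|M-XX^T\|\le\lambda\}$$
holds with high probability. Then $\mathbb E\operatorname{dist}^2(f,\mathcal U)\le CN\mathcal B_k(\lambda)$.

*Proof.* Let $Q$ be the projector onto $\mathcal U^\perp$. Fix $\gamma$, and let $w_i$ be the weights in (2) with $\Lambda=\lambda$.

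**Step 1: the bad event and the weak directions.** Since $\tau_1^2\le Np$ and $\nu\ge1$, every $w_i$ is at least $1/p$. Hence
$$\mathbb E\|Qf\|^2\mathbb 1_{\mathcal E^c}\le\|f\|^2\,\mathbb P(\mathcal E^c)\le C\sum_iw_i\langle f,u_i\rangle^2 .$$
Let $I=\{i:t_i\ge4\sqrt\lambda\}$, and let $f_I$ be the projection of $f$ onto $\operatorname{span}\{u_i:i\in I\}$. For $i\notin I$ we have $w_i\ge1/256$. So $\|f-f_I\|^2$ obeys the same bound. It remains to bound $Qf_I$ on $\mathcal E$, and we may assume $I\neq\emptyset$.

**Step 2: the discarded spectrum.** Put $t=\min_{i\in I}\tau_i$ and $s=\tau_{k+1}+2\sqrt\lambda$. The definition of $I$ gives $s\le(1-\gamma/2)t$. On $\mathcal E$, Weyl's inequality places the eigenvalues of $M$ on $\mathcal U^\perp$ in $[-\lambda,(\tau_{k+1}+\sqrt\lambda)^2+\lambda]$. Therefore
$$\|QM\|\le s^2,\qquad \|QX\|^2\le\|QMQ\|+\lambda\le s^2 .$$

**Step 3: a recursion.** Let $G=AA^T$, and fix a deterministic $g\in\operatorname{span}\{u_i:i\in I\}$. We have
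$$XX^Tg=Gg+WA^Tg+X\Xi^Tg .$$
Since $QM=QMQ$, it follows that on $\mathcal E$,
$$\|QGg\|\le s^2\|Qg\|+\|WA^Tg\|+s\|\Xi^Tg\|+\lambda\|g\| .$$
By (9) and the independence of the rows,
$$\mathbb E\|WA^Tg\|^2\le\nu N\|A^Tg\|^2,\qquad \mathbb E\|\Xi^Tg\|^2=\sum_ig_i^2\operatorname{tr}\big(V^T\operatorname{Cov}(W_i)V\big)\le\nu N\|g\|^2 .$$
Also $s\|g\|\le t\|g\|\le\|A^Tg\|$. Writing $\|x\|_{\mathcal E}=(\mathbb E\|x\|^2\mathbb 1_{\mathcal E})^{1/2}$, we obtain
$$\|QGg\|_{\mathcal E}\le s^2\|Qg\|_{\mathcal E}+2\sqrt{\nu N}\,\|A^Tg\|+\lambda\|g\|.\tag{10}$$

**Step 4: summation.** Apply (10) successively to
$$g_m=\sum_{i\in I}\tau_i^{-2m}\langle f,u_i\rangle u_i,\qquad m=1,2,\dots$$
Here $Gg_1=f_I$ and $Gg_{m+1}=g_m$. At each step, $\|g_m\|$ and $\|A^Tg_m\|$ are multiplied by at most $t^{-2}$. In particular $s^{2m}\|g_m\|\to0$. Since $1-s^2/t^2\ge\gamma/2$, summing the geometric series gives
$$\|Qf_I\|_{\mathcal E}\le\frac2\gamma\Big(2\sqrt{\nu N}\,\|A^Tg_1\|+\lambda\|g_1\|\Big).$$
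Thus
$$\|Qf_I\|_{\mathcal E}^2\le32\sum_{i\in I}\langle f,u_i\rangle^2\Big(\frac{\nu N}{t_i^2}+\frac{\lambda^2}{t_i^4}\Big).\tag{11}$$
Steps 2–4 apply equally to any subset of $I$. Apply (11) to the subset where $w_i<1$, on which the bracket equals $w_i$. Bound the remaining part of $f_I$ by its norm. Taking the infimum over $\gamma$ completes the proof. ∎

We will also use the following immediate consequence of (2): for each absolute constant $C$,
$$\mathcal B_k\big(C(\nu N+\Lambda)\big)\le C'\,\mathcal B_k(\Lambda).\tag{12}$$

**Corollary D.1.** For PCR, $\mathbb E\operatorname{dist}^2(f,\mathcal U_k)\le CN\mathcal B_k(\Lambda_{\mathrm{PCR}})$.

*Proof.* If $\rho p<1$, then $\nu N>Np\ge\tau_1^2$. All weights in (2) then equal $1$, and the claim is trivial. Otherwise, Lemmas C.1 and C.3 give $\|W\|^2\le\lambda:=C(\nu N+\Lambda_{\mathrm{PCR}})$ with high probability. By (8), Lemma D.1 applies to $M=\widehat G$. Conclude with (12). ∎

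## Appendix E. Proofs of Theorems 3.1, 3.2 and 3.3

**Lemma E.1.** Let $\mathcal U\subset\mathbb R^N$ be a fixed subspace of dimension at most $k$. Let $\widehat Y$ be a least squares fit in $\mathcal U$, as in (1). Let $e$ be the projection of $f$ onto $\mathcal U^\perp$.

(a) For fixed $\Omega$, we have $\mathbb E\|(\widehat Y-f)^\Omega\|^2\le\|e^\Omega\|^2+\|\phi^\Omega\|^2+\sigma^2k$.

(b) For uniform $\Omega$ and $\|f\|_\infty\le b$,
$$\frac1{N-n}\,\mathbb E\sum_{i\notin\Omega}\big([\widehat Y_i]_b-f_i\big)^2\le\frac{8(\|e\|^2+\|\phi\|^2)}N+\frac{8(\sigma^2+b^2)k}{n+1}.$$

*Proof.* (a) Let $P$ be the projector onto $\{x^\Omega:x\in\mathcal U\}$. Then
$$(\widehat Y-f)^\Omega=-(I-P)e^\Omega+P(\phi+\epsilon)^\Omega .$$
The two terms are orthogonal, and $\mathbb E\|P\epsilon^\Omega\|^2\le\sigma^2k$.

(b) Generate the pair $(\Omega,i)$ by drawing a uniform set $J$ of size $n+1$, then a uniform $i\in J$, and setting $\Omega=J\setminus\{i\}$. Now let $P$ be the projector onto $\{x^J:x\in\mathcal U\}$, and put $h_i=P_{ii}$.

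The vector $\widehat Y$ is also a least squares fit on $J$ if $Y_i$ is replaced by $\widehat Y_i$. Hence $(1-h_i)\widehat Y_i=\sum_{j\ne i}P_{ij}Y_j$. Equivalently,
$$(1-h_i)(\widehat Y_i-f_i)=x_i+y_i+\sum_{j\ne i}P_{ij}\epsilon_j,$$
where $x=-(I-P)e^J$ and $y=(P-\operatorname{diag}P)\phi^J$.

If $h_i\le1/2$, use $\sum_{j\ne i}P_{ij}^2=h_i(1-h_i)$. The expected squared error at $i$ is then at most $8x_i^2+8y_i^2+2\sigma^2h_i$, and clipping does not increase it. If $h_i>1/2$, the clipped squared error is at most $4b^2\le8b^2h_i$.

We have $\sum_ih_i\le k$ and $\|x\|\le\|e^J\|$. Also $\|y\|\le\|\phi^J\|$, because both $P$ and $\operatorname{diag}P$ lie between $0$ and $I$. Average over $i$ and then over $J$. ∎

**Proofs of Theorems 3.1 and 3.2.** The space $\mathcal U_k$ is independent of $(\epsilon,\Omega)$. Condition on it, apply Lemma E.1, and then apply Corollary D.1. Part (a) gives Theorem 3.1. For Theorem 3.2, part (b) handles the unlabeled rows. Part (a), averaged over $\Omega$, handles the labeled rows. The test error is a convex combination of these two errors. ∎

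**Proof of Theorem 3.3.** The hypothesis forces $\rho p\ge1$. Let $\Delta^2=C(\nu N+\Lambda_{\mathrm{PCR}})$, so that $\mathcal E=\{\|W\|\le\Delta\}$ holds with high probability. With a large enough constant in the hypothesis, $\tau_k\ge5\Delta/\sqrt\kappa$.

Work on $\mathcal E$. Each $x\in\mathcal U_k$ can be written as $x=\widetilde Zv$ with $\|x\|\ge(\tau_k-\Delta)\|v\|\ge4\Delta\|v\|/\sqrt\kappa$. Hence
$$\|x^\Omega\|\ge\sqrt\kappa\,\|Av\|-\Delta\|v\|\ge\sqrt\kappa\,\|x\|-2\Delta\|v\|\ge\tfrac12\sqrt\kappa\,\|x\| .$$
Apply this to $x=\widehat Y-(f-e)$, with $e$ and $P$ as in Lemma E.1(a). Since $x^\Omega=P(e+\phi+\epsilon)^\Omega$,
$$\|\widehat Y-f\|^2\le\|e\|^2+\frac4\kappa\|P(e+\phi+\epsilon)^\Omega\|^2 .$$
Take expectations and use Corollary D.1. ∎

## Appendix F. Proof of Theorem 3.4

Put $G_0=XX^T$ and $B=\operatorname{off}(\widehat G-G_0)$.

**Lemma F.1.** Fix $\lambda>\lambda_A$. With probability at least $1-2/(Np)$ over the split, the following holds. Whenever $\|\Xi\|^2\le\lambda$ and $\|B\|\le\lambda$, the matrix $M$ of Section 2.1 satisfies $\|M-G_0\|\le559\lambda$.

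*Proof.* **Step 1: both halves represent the design.** Let $\bar A=AV$ and $\Gamma=\bar A^T\bar A+\lambda I$. Put $y_j=\Gamma^{-1/2}\bar A^Te_j$. Then
$$\|y_j\|^2\le\frac1{36L},\qquad \sum_jy_jy_j^T+\lambda\Gamma^{-1}=I,\qquad\Big\|\sum_j(y_jy_j^T)^2\Big\|\le\frac1{36L}.$$
Let $\varepsilon_j$ be the signs defining the split. By (B1), $\|\sum_j\varepsilon_jy_jy_j^T\|\le1/3$ except with probability $2Ne^{-2L}\le2/(Np)$. On this event, for every $i$ and each $J\in\{S_i,T_i\}$,
$$\sum_{j\in J}y_jy_j^T+\lambda\Gamma^{-1}\succeq\Big(\frac12-\frac16-\frac1{36}\Big)I\succeq\frac14I .$$
Thus $\|\bar Av\|\le2\|\bar A^Jv\|+2\sqrt\lambda\|v\|$ for all $v$. Since $\|X-\bar A\|\le\sqrt\lambda$,
$$\|Xv\|\le2\|X^Jv\|+5\sqrt\lambda\,\|v\| .$$
With $\Gamma_J=(X^J)^TX^J+\lambda I$, the Cauchy–Schwarz inequality gives $\|X\Gamma_J^{-1/2}\|\le\sqrt{29}\le6$.

**Step 2: each half reproduces row $i$.** Let $a_J=X^J\Gamma_J^{-1}X^Te_i$, extended by zero outside $J$. Since $\|X^J\Gamma_J^{-1/2}\|\le1$, we have $\|a_J\|\le6$. Moreover, $X^T(e_i-a_J)=\lambda\Gamma_J^{-1}X^Te_i$. Therefore
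$$\|G_0(e_i-a_J)\|\le36\lambda .\tag{13}$$

**Step 3: the imputed entry.** Extend $\widehat a_i$ by zero and put $z=e_i-\widehat a_i$, so that $\|z\|\le7$. The regression defining $\widehat a_i$ uses only off-diagonal entries, where $\widehat G=G_0+B$. The vector $a_{S_i}$ is feasible, so optimality and (13) give $\|(\widehat Gz)^{T_i}\|\le36\lambda+7\lambda$. Hence $\|(G_0z)^{T_i}\|\le50\lambda$.

Now use (13) for the other half:
$$|e_i^TG_0z|\le|a_{T_i}^TG_0z|+|(e_i-a_{T_i})^TG_0z|\le6\cdot50\lambda+7\cdot36\lambda=552\lambda .$$
Finally, $M_{ii}-(G_0)_{ii}=-e_i^TG_0z+e_i^TB\widehat a_i$ has absolute value at most $558\lambda$. The off-diagonal part of $M-G_0$ is $B$, which contributes at most $\lambda$ to the norm. ∎

**Completing the proof.** Take $\lambda=C\nu(N+\sqrt{Np})+\lambda_A$. By (8) and Lemma C.3, the hypotheses of Lemma F.1 hold with high probability. Lemma D.1 at level $559\lambda$, together with (12), gives
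$$\mathbb E\operatorname{dist}^2(f,\mathcal U_k)\le CN\,\mathcal B_k\big(\nu\sqrt{Np}+\lambda_A\big)$$
for the DPCR subspace. Apply Lemma E.1 as before. ∎

## Appendix G. Proof of Theorem 3.5

On $\mathcal C(r,\tau)$ we have $\lambda_A=0$ and $\nu=9/\rho$. The upper bounds follow from Theorems 3.2 and 3.4, Corollary 3.1, and the fact that a clipped squared error is at most $4$. We now prove the lower bounds.

### G.1 Preliminaries

**A padding block.** Let $m=\lfloor N/4\rfloor$ and $q=\lfloor p/3\rfloor$. For small $c$, we have $r\le q/2$ and $\tau^2\le mq/8$. A Sylvester–Hadamard matrix padded with zeros provides $r$ orthogonal vectors in $\{0,\pm1\}^q$, each of squared norm at least $q/2$.

For $0\le s\le r$, define $R_s\in\mathbb R^{m\times q}$ by repeating each of the first $s$ vectors on its own group of $\lfloor m/r\rfloor$ rows. All other rows are zero. Then $R_s$ has rank $s$. For small $c$, its nonzero singular values are at least $\tau$, and its leverage scores are at most $1/\lfloor m/r\rfloor\le1/(36L)$.

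Matrices below are padded with zeros to size $N\times p$. The response noise is standard Gaussian. Independent standard Gaussian entries, or independent symmetric signs of size at most $1$, satisfy Property 3.3 with $\alpha=K=2$.

**Two-point bound.** Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over product measures. If the data contain a variable with the same law under $P$ and $Q$, then $h^2$ is the average of its conditional values given that variable.

Suppose $f_i=\pm\delta$ with equal probability, and the two laws of the data satisfy $h^2\le1/4$. Their total variation distance is at most $h\le1/2$. Since $(y-\delta)^2+(y+\delta)^2\ge2\delta^2$, every estimator satisfies
$$\mathbb E(\widehat Y_i-f_i)^2\ge\delta^2/2.\tag{14}$$
We apply (14) coordinate by coordinate under a product prior, as in Assouad's method. Revealing additional variables can only lower the Bayes risk.

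### G.2 The term $r/n$

Take $A=R_r$ and $H=0$. On each of the $r$ groups, let $f$ equal $\delta$ times an independent sign, with $\delta^2=\frac14\min\{1,r/n\}$. Every such $f$ lies in the column space of $A$.

Fix a group and reveal the other signs. The two laws have $h^2$ at most $\delta^2$ times the expected number of labels in the group. This is at most $\delta^2n/r\le1/4$. The groups cover at least $m/2$ rows, so (14) gives a risk of at least $c\min\{1,r/n\}$.

### G.3 The two covariate terms

Let $A$ be block diagonal with blocks $xv^T\in\mathbb R^{2m\times q}$ and $R_{r-1}$, where
$$x=(1,\dots,1,\delta\omega_{m+1},\dots,\delta\omega_{2m}),\qquad v=(1,a\xi_2,\dots,a\xi_q),\qquad a^2=\frac{\tau^2}{mq}.$$
The $\omega_i$ and $\xi_j$ are independent uniform signs, and $\delta\le1$. Let $H$ be standard Gaussian and let $\beta^*=e_1$, so that $f=x$ on the first block. That block has singular value at least $\tau$ and leverage scores at most $1/m$. So every such model lies in $\mathcal C(r,\tau)$.

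Fix $i\in\{m+1,\dots,2m\}$. Condition on a set $\Omega$ not containing $i$, and reveal all $\omega_l$ with $l\ne i$. The responses then carry no information on $(\omega_i,\xi)$. Given $\omega_i$, the columns of $Z$ with their masks are independent.

Consider a column $2\le j\le q$. Let $\mu_j$ be the posterior mean of $\xi_j$ given the mask and the entries outside row $i$. Let $s_j=a^2\sum_{l\ne i}\pi_{lj}x_l^2$. Given the mask, $\mu_j$ has the law of $\tanh(s_j\xi_j+\sqrt{s_j}\,g)$ with $g$ standard Gaussian. Its conditional second moment is at most $\min\{1,s_j+s_j^2\}\le2s_j$. Hence
$$\mathbb E\mu_j^2\le\min\{1,4\rho ma^2\}.$$

Put $t=a\delta$. If the entry $(i,j)$ is observed, its conditional density is
$$\varphi_t(z)\big(1+\omega_i\mu_j\tanh(tz)\big),$$
where $\varphi_t$ is the equal mixture of the $\mathcal N(t,1)$ and $\mathcal N(-t,1)$ densities. For $|y|\le1$, we have $(\sqrt{1+y}-\sqrt{1-y})^2\le2y^2$. So the two conditional laws have $h^2\le2\mu_j^2t^2(1+t^2)\le4\mu_j^2t^2$.

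The same calculation with $\mu_1=1$ and $t=\delta$ covers column $1$. Summing over the columns gives
$$h^2\le4\delta^2(1+\mathcal I),\qquad \mathcal I=\rho qa^2\min\{1,4\rho ma^2\}=\min\Big\{\frac{\rho\tau^2}m,\ \frac{4\rho^2\tau^4}{mq}\Big\}.$$
Choose $\delta^2=1/(16(1+\mathcal I))$. Each of these $m$ rows is unlabeled with probability at least $1/2$. By (14), the risk is at least
$$\frac c{1+\mathcal I}\ge c'\min\Big\{1,\ \frac N{\rho\tau^2}+\frac{Np}{\rho^2\tau^4}\Big\}.$$
Together with Section G.2, this proves (6). Note that the two covariate terms are forced even when $\|\beta^*\|_1=1$.

### G.4 The additional term for PCR

By (6), it remains to show that PCR has risk at least $c\min\{1,p^2/(\rho^2\tau^4)\}$. Let $C_1$ be a large absolute constant. If $p\le C_1N$ or $p^2\le C_1\rho\tau^2N$, then
$$\min\Big\{1,\frac{p^2}{\rho^2\tau^4}\Big\}\le C_1\min\Big\{1,\frac N{\rho\tau^2}\Big\},$$
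and (6) suffices. So assume
$$p>C_1N,\qquad p^2>C_1\rho\tau^2N.\tag{15}$$

**Step 1: construction.** Let $A$ and $H$ be block diagonal with three blocks.

- The *target block* has size $2m\times q$. Its entries in $A$ all equal $a=\tau/\sqrt{2mq}\le1/4$. Its noise is independent $\pm1/2$ on the first $m$ rows and zero on the others.
- The *noise block* has size $m\times q$, zero signal and independent $\pm1$ noise.
- The third block is $R_{r-1}$, with no additive noise.

Let $f=1/2$ on the target rows and $0$ elsewhere. This model lies in $\mathcal C(r,\tau)$, and $\widehat G$ is block diagonal.

Put $D=q/\rho$. The noise block of $\widehat G$ has mean $DI$. The target block has mean
$$\tau^2uu^T+\tfrac D4\,\Pi+d_0I .$$
Here $u=\mathbf 1/\sqrt{2m}$, the matrix $\Pi$ projects onto the first $m$ coordinates, and $d_0=qa^2(1/\rho-1)\le D/16$.

**Step 2: concentration.** On each of these two blocks, the deviation of $\widehat G$ from its mean has three parts.

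- The cross term $AW^T+WA^T$ vanishes on the noise block. On the target block, its norm is at most $2\tau\|W\mathbf 1/\sqrt q\|$. By (9) and Markov's inequality, this is at most $C\tau\sqrt{N/\rho}$ with probability at least $0.9$.
- By Lemma C.3, $\|\operatorname{off}(WW^T)\|\le C\sqrt{Np}/\rho$ with high probability.
- Each $\|W_i\|^2$ is a sum of $q$ independent terms in $[0,\rho^{-2}]$ and has mean at most $D$. By Bernstein's inequality, with high probability all these sums deviate from their means by at most $CD\big(\sqrt{L/(\rho q)}+L/(\rho q)\big)$.

By (15) and Property 3.4, $\rho p\ge\sqrt{C_1}L^6$. So for large $C_1$, with probability at least $1/2$, both blocks are within $D/300$ of their means in operator norm. We work on this event.

**Step 3: PCR keeps at most one target direction.** The noise block has $m$ eigenvalues that are at least $0.99D$. The second eigenvalue of the target block is at most $(5/16+1/300)D$. Hence, for every $k\le m$, each vector in $\mathcal U_k$ restricts on the target rows to a multiple of that block's top eigenvector $\widehat w$.

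If $\tau^2\le D/2$, the top eigenvalue of the target block is also below $0.99D$. PCR then predicts zero on the target rows, and its risk is at least $c$.

**Step 4: that direction is tilted.** Suppose $\tau^2>D/2$. Let $(\mu,w)$ be the top eigenpair of $\tau^2uu^T+\frac D4\Pi$, with $w$ a positive unit vector. Then $\tau^2\le\mu\le\frac32\tau^2$, and the eigenvalue gap is at least $\tau^2/2$.

By the eigenvalue equation, $w$ equals a constant $w_*\ge(2m)^{-1/2}$ on the first $m$ rows and $(1-\delta)w_*$ on the others, where
$$\delta=\frac D{4\mu}\in\Big[\frac D{6\tau^2},\ \frac12\Big].$$
By (B5), $\|\widehat w-w\|\le6D/(300\tau^2)\le\delta/8$. So at most $m/2$ coordinates of $\widehat w-w$ exceed $\delta w_*/4$ in absolute value. Consequently, at least $m/2$ indices $i\le m$ satisfy
$$\widehat w_i>0,\qquad \widehat w_{i+m}\le(1-\delta/2)\,\widehat w_i .$$

Fix such an $i$ and any scalar $t$. If $|[t\widehat w_i]_1-\frac12|\le\delta/8$, then $t>0$ and
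$$t\widehat w_{i+m}\le\Big(1-\frac\delta2\Big)\Big(\frac12+\frac\delta8\Big)\le\frac12-\frac\delta8 .$$
Thus one of the rows $i$ and $i+m$ has clipped error at least $\delta/8$. This holds whatever the responses are, and simultaneously for all $k\le m$. The risk is therefore at least $c\delta^2\ge c'p^2/(\rho^2\tau^4)$, which proves (7). ∎

## Appendix H. Proof of Theorem 4.1

In this appendix, constants may depend on $\zeta$, $d$ and $\mathcal L$. Put $s=2\zeta/d$.

**Step 1: reduction to a random labeled set.** Given the unit factors, the rows are i.i.d. Also, PCR commutes with permutations of the rows. So $\mathrm{MSE}_{\mathrm{post}}$ equals the error on the unlabeled rows for a uniform $\Omega$. Apply Theorem 3.2 conditionally on the latent factors:
$$\mathrm{MSE}_{\mathrm{post}}\le\frac{8(1+\sigma^2)k}n+C\,\mathbb E\,\mathcal B_k(\Lambda_{\mathrm{PCR}}).$$
The first term is at most $16(1+\sigma^2)n^{-s/(s+1)}$. The constant in Theorem 4.1 includes this factor $1+\sigma^2$.

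**Step 2: spectral decay.** By (B6) and $|g|\le1$, for every integer $m\ge1$,
$$\sum_{i>m}\tau_i(A')^2\le CNp\,m^{-s}.\tag{16}$$
Taking $m=\lceil k/2\rceil$ gives $\tau_{k+1}(A)^2\le\tau_{k+1}(A')^2\le CNp\,k^{-s-1}\le CNp/n$. So (4) applies with the deterministic value
$$\lambda=Np\,\lambda_0,\qquad \lambda_0=\frac Cn+\frac\nu p+\frac{\Lambda_{\mathrm{PCR}}}{Np}.$$
We may assume $\lambda_0\le1$, since the clipped squared error is at most $4$.

**Step 3: leaving out the treated unit.** Let $a_0=f,a_1,\dots,a_p$ be the columns of $A'$, and put $h_j=a_j^T(A'A'^T+\lambda I)^{-1}a_j$. The Sherman–Morrison formula gives
$$\lambda f^T(AA^T+\lambda I)^{-1}f=\frac{\lambda h_0}{1-h_0}.$$
The left side is also at most $\|f\|^2\le N\le\lambda$. Treating $h_0\le1/2$ and $h_0>1/2$ separately, we see that it is at most $2\lambda h_0$.

By exchangeability and (16),
$$\mathbb Eh_0=\frac1{p+1}\,\mathbb E\sum_i\frac{\tau_i(A')^2}{\tau_i(A')^2+\lambda}\le\frac1p\Big(m+\frac{Cm^{-s}}{\lambda_0}\Big).$$
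By (4), $\mathbb E\,\mathcal B_k(\Lambda_{\mathrm{PCR}})\le C(\lambda_0m+m^{-s})$. Choosing $m=\lceil\lambda_0^{-1/(s+1)}\rceil$ bounds this by $C\lambda_0^{s/(s+1)}$. Since $s/(s+1)=2\zeta/(2\zeta+d)$, the theorem follows. ∎
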